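\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\pr}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\one}{\mathbf 1}
\newcommand{\un}{\bar{\mathbf 1}}

\title{The Failure Probability of Spectral Clustering\\ for Multiple Sparse Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bhattacharyya and Chatterjee recover the communities shared by $T$ sparse networks on $n$ nodes by adding the adjacency matrices, deleting nodes of large degree, and applying approximate $K$-means to the leading eigenvectors. Their bound on the probability of failure is never below $1/n$. We determine how far it can be improved. Consider a block model with a fixed number of communities of comparable sizes, edge probabilities of a common order $\alpha=o(n^{-1/2})$, and a sufficiently large smallest signal singular value $\mu$. With no restriction on $T$, the best bound on the probability of misclassifying a small fixed fraction of the nodes, valid for all constant-factor $K$-means solutions, is
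\[
\exp\Big\{-(1+o(1))\,T\,g(\mu/T)\log\frac{\min(\mu,T)}{T\alpha}\Big\}.
\]
Here $g(x)$ is the least total weight of a graph with edge weights in $[0,1]$ and spectral radius $x$. Exact $K$-means has the same exponent if $T\ge\mu$, if $T=o(\mu)$, or if there are two communities with equal expected degrees. The lower bound comes from edges that recur among a few nodes, which degree truncation does not detect. We also show that using the union of the networks in place of their sum, or normalizing the rows of the eigenvector matrix, can multiply the exponent by an arbitrarily large factor.
\end{abstract}

\section{Introduction}

Relational data often arrive as a collection of networks on one set of nodes, such as contacts recorded day by day. A basic task is to find the communities that the networks share. The usual models for this task are the stochastic block model \cite{HLL} and its degree-corrected version \cite{KN}, and one of the most common methods is spectral clustering \cite{RCY,LR}.

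Sparse networks need an extra step, because nodes of unusually large degree create spurious eigenvalues. Feige and Ofek \cite{FO} showed that deleting these nodes restores concentration of the adjacency matrix. Le, Levina and Vershynin \cite{LLV} extended this to general regularizations.

For multiple networks, spectral methods are applied to an aggregate of the adjacency matrices \cite{BC,BC2,PC,LL}. Bhattacharyya and Chatterjee \cite{BC} use the degree-truncated sum. Let $\alpha$ be the largest edge probability, $\lambda\alpha$ the smallest eigenvalue of the connectivity matrices, and $d=Tn\alpha$. Their Theorem 3.1 bounds the error of the method outside an event of probability
\begin{equation}\label{old}
5\exp(-c\min\{d\lambda,\log n\}),\qquad c\in(0,1).
\end{equation}
This bound stops improving once $d\lambda$ reaches $\log n$, however many further networks are observed. We ask what the probability of failure really is, where failure means misclassifying a fixed fraction of the nodes. Tail questions of this kind are not settled by the expected error; see \cite{MVS}.

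The answers known to us are one-sided. Write $\mu$ for the smallest nonzero singular value of the population matrix. For one network, \cite[Theorem 2.1]{LLV} yields failure probability $n^{-r}$, with $r$ at most of order $(\mu^2/d)^{1/3}$. Zhang \cite{Z} finds the exact exponent of the expected error of truncated spectral clustering, up to an additive term $n^{-C}$ that covers the event studied here. For the untruncated sum, the matrix Bernstein inequality \cite{Tr} gives $2n\exp(-c\mu^2/d)$, and convex concentration as in \cite{AKV} gives a tail $\exp(-c\mu^2/T)$ about the median of the noise norm.

The closest work concerns large deviations of eigenvalues of a single untruncated graph. For $n^{-1/2}\ll p\ll1$, Bhattacharya and Ganguly \cite{BG}, building on Cook and Dembo \cite{CD}, showed that the upper tail of the second eigenvalue of $G(n,p)$ has the same exponent as the planting of a clique. In very sparse graphs large degrees govern the tail \cite{BBG}; see also \cite{Ba}. Small cliques reappear when the edges carry Gaussian weights \cite{GN}, and other weights are treated in \cite{GHN}. It has also been observed that inserting cliques can derail spectral clustering \cite{JMR,BJK}. In our problem large degrees have been removed, and a pair of nodes can be joined up to $T$ times. The cheapest obstruction therefore depends on $T$, even when the expected sum is held fixed.

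\subsection{Contribution of our work}
Our results assume a fixed number of communities of comparable sizes, edge probabilities of a common order $o(n^{-1/2})$, and a lower bound on $\mu$. These are conditions (A1)--(A3) below.
\begin{itemize}
\item[(a)] We find the exact upper tail exponent of the noise norm of the truncated sum, and the exact exponent of the probability that its leading eigenspace is wrong (Theorems \ref{norm} and \ref{space}).
\item[(b)] We show that the latter is the best possible exponent in a guarantee for all constant-factor $K$-means solutions (Theorem \ref{main}). For exact $K$-means it is sharp in the cases listed in that theorem, and within a factor $3$ in the others. For two equal communities with edge probabilities $a/n$ and $b/n$ in each network, where $a>b>0$ are fixed and $T\to\infty$ at any rate, the failure probability is
\begin{equation}\label{ab}
n^{-(g((a-b)/2)+o(1))\,T}.
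\end{equation}
\item[(c)] We give two ways to exceed this limit. If $d=o(\sqrt n)$, replacing the sum by the union multiplies the exponent by a factor of order $\min(T,\mu)$ (Corollary \ref{union}). With three communities, the spherical algorithm of \cite{BC} can have an arbitrarily larger exponent, even without degree heterogeneity (Theorem \ref{sph} and Remark \ref{ex}).
\end{itemize}

\subsection{Structure of the paper}
Section \ref{sec2} sets up the models, the algorithms and the rate function. Section \ref{sec3} contains the results and their proofs, and Section \ref{sec4} lists what remains open. Three deterministic lemmas are proved in the Appendix.

\section{Community Detection Algorithms}\label{sec2}

\subsection{Notations}
We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. For $S\subset[n]$, the principal submatrix of $X$ on $S$ is $X_S$, and $\un_S=\one_S/\sqrt{|S|}$. Limits are taken as $n\to\infty$. The numbers $K\ge2$ and $\kappa>1$ are fixed, and the other model parameters may depend on $n$. The letters $c,C$ denote positive constants that do not depend on $n$. All $o(\cdot)$ terms are bounded by deterministic sequences. For vectors and matrices they refer to the Euclidean and spectral norms.

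\subsection{Dynamic Block Models}
Fix labels $z\in[K]^n$, degree parameters $\psi\in(0,1]^n$ and symmetric matrices $B^{(1)},\dots,B^{(T)}\in[0,1]^{K\times K}$ with nonsingular sum. In the \emph{dynamic degree-corrected block model} (DDCBM), the adjacency matrices $A^{(t)}$ are symmetric with zero diagonal, and
\[
A^{(t)}_{ij}\sim\mathrm{Bernoulli}(P^{(t)}_{ij}),\qquad P^{(t)}_{ij}=\psi_i\psi_jB^{(t)}_{z_iz_j},
\]
independently for $i<j$ and $t\in[T]$. The \emph{dynamic stochastic block model} (DSBM) is the case $\psi\equiv1$. Define $P^{(t)}_{ii}$ by the same formula, and put
\[
A_0=\sum_tA^{(t)},\qquad P_0=\sum_tP^{(t)},\qquad \alpha=\max_{a,b,t}B^{(t)}_{ab},\qquad d=Tn\alpha .
\]
Let $\mu_k=\sigma_k(P_0)$ and $\mu=\mu_K$. Call a sequence $y=y_n$ \emph{admissible} if
\[
\frac{y}{d^{5/8}\log d}\to\infty\qquad\text{and}\qquad \frac{cd}{\sqrt n}\le y\le Cd\quad\text{for some }c,C.
\]
We use the following assumptions.
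\begin{itemize}
\item[(A1)] The smallest community has $n_{\min}\ge n/\kappa$ nodes, and $P^{(t)}_{ij}\ge\alpha/\kappa$ for all $i,j,t$.
\item[(A2)] $\alpha=o(n^{-1/2})$ and $d\to\infty$.
\item[(A3)] $\mu$ is admissible.
\end{itemize}
In the associative DSBM of \cite{BC}, (A1) gives $\mu\ge\lambda d/\kappa$. So (A3) follows from the condition $d\ge C(K/\lambda)^5$ imposed there, provided that $\lambda\ge n^{-1/2}$.

\subsection{Spectral Clustering for Sum of Adjacency Matrices}
Let $\bar D=\one^\top A_0\one/n$, and let $N$ be the set of rows of $A_0$ with sum at most $e\bar D^{5/4}$. Put $A=(A_0)_N$ and $P=(P_0)_N$. The columns of $\hat U$ are $K$ orthonormal eigenvectors of $A$ with the largest absolute eigenvalues. Let $\hat\Pi=\hat U\hat U^\top$, and let $\Pi$ be the orthogonal projection onto the column space of $P$. The two algorithms of \cite{BC} take an approximation parameter $\epsilon$.

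\begin{center}
\fbox{\parbox{.92\textwidth}{
\textbf{Algorithm 1.} Partition the rows of $\hat U$ into $K$ classes whose $K$-means cost is within a factor $1+\epsilon$ of the minimum.

\smallskip
\textbf{Algorithm 2.} Scale the nonzero rows of $\hat U$ to unit length. Partition them into $K$ classes whose $K$-median cost is within a factor $1+\epsilon$ of the minimum.

\smallskip
In both algorithms the remaining nodes are placed in the first class.}}
\end{center}

The $K$-means cost is the sum of squared Euclidean distances to the class centers, and the $K$-median cost is the sum of distances. Any labeling $\hat z$ obtainable in this way is a \emph{permitted output}, and $\epsilon=0$ means exact minimization. The error $\ell(\hat z)$ is the fraction of nodes with $\hat z_i\ne z_i$, minimized over relabelings of the classes.

\subsection{The Rate Function}
A \emph{weighted graph} is a symmetric matrix $W$ of any finite size with zero diagonal and entries in $[0,1]$. Write $\wt(W)=\sum_{i<j}W_{ij}$, and define
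\[
g(x)=\inf\{\wt(W): W\text{ is a weighted graph and }\|W\|\ge x\}.
\]

\begin{lem}\label{glem}
\begin{itemize}
\item[(i)] $g$ is continuous and strictly increasing. For $x>0$ the infimum is attained by a connected graph of norm $x$ in which all edges but at most one have weight $1$.
\item[(ii)] $g(x)=x$ for $x\le1$, and $x(x+1)/2\le g(x)\le\lceil x\rceil(\lceil x\rceil+1)/2$ for $x\ge1$.
\item[(iii)] $\sup_{x>0}g((1+\delta)x)/g(x)\to1$ as $\delta\downarrow0$.
\item[(iv)] For each integer $k\ge1$ and all $x\ge k$ close enough to $k$,
\[
g(x)=\binom{k+1}2+\sqrt{\frac{x(x+1)(x-k)}{x-k+1}}.
\]
\end{itemize}
\end{lem}

Thus $g$ can be computed by a finite search, and it has a square-root singularity at every positive integer. It is a fractional version of the extremal problem of Brualdi and Hoffman \cite{BH}, which Rowlinson \cite{Ro} solved for unweighted graphs. For $y>0$ put
\begin{equation}\label{rate}
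w=\min(y,T),\qquad \Phi=Tg(y/T),\qquad \beta=\frac{w}{T\alpha},\qquad \Lambda(y)=\Phi\log\beta .
\end{equation}
Under (A2), Lemma \ref{glem}(ii) shows that every admissible $y$ satisfies
\begin{equation}\label{orders}
y\le\Phi,\qquad \Phi\asymp y^2/w,\qquad y/w=o(\sqrt n),\qquad c\sqrt n\le\beta\le Cn .
\end{equation}
In particular $\Phi=o(y\sqrt n)$ and $\Lambda(y)\asymp\Phi\log n$. Lemma \ref{glem}(iii) gives
\begin{equation}\label{cont}
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\Big|\frac{\Lambda((1\pm\delta)y)}{\Lambda(y)}-1\Big|=0 .
\end{equation}

\section{Theoretical Justification}\label{sec3}

\subsection{Failure Probability of Spectral Clustering under DSBM}
Fix a tolerance $0<\tau<\liminf n_{\min}/n$. An output $\hat z$ \emph{fails} if $\ell(\hat z)\ge\tau$.

\begin{thm}\label{main}
Consider Algorithm 1 under a DSBM satisfying (A1)--(A3), and suppose that $\mu/T\to x\in[0,\infty]$.
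\begin{itemize}
\item[(a)] For every fixed $\epsilon\ge0$, \ $\pr(\text{some permitted output fails})\le e^{-(1-o(1))\Lambda(\mu)}$.
\item[(b)] For every fixed $\epsilon\ge1$, \ $\pr(\text{some permitted output fails})\ge e^{-(1+o(1))\Lambda(\mu)}$.
\item[(c)] There is $\epsilon_0=\epsilon_0(K,\kappa,x)>0$ such that, for $0\le\epsilon\le\epsilon_0$,
\[
\pr(\text{every permitted output fails})\ge e^{-(c^*+o(1))\Lambda(\mu)} .
\]
Here $c^*=1$ if $x\le1$, if $x$ is an integer, or if $x=\infty$. Also $c^*=1$ for every $x$ if $K=2$ and the ratio of the largest to the smallest row sum of $P_0$ tends to $1$. In the remaining cases $c^*=g(\lceil x\rceil)/g(x)\le3$.
\end{itemize}
\end{thm}

For the eigenspace itself there are no exceptional cases.

\begin{thm}\label{space}
Under a DDCBM satisfying (A1)--(A3), for every fixed $\tau'\in(0,1)$,
\[
\pr(\|\hat\Pi-\Pi\|\ge\tau')=e^{-(1+o(1))\Lambda(\mu)}.
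\]
\end{thm}

\begin{rem}
The two extreme regimes are
\[
\Lambda(\mu)=\mu\log\frac{n\mu}{d}\quad\text{if }T\ge\mu,\qquad\quad
\Lambda(\mu)\sim\frac{\mu^2}{2T}\log\frac1\alpha\quad\text{if }T=o(\mu).
\]
The lower bounds come essentially from one edge repeated $\mu$ times in the first regime, and from a clique on about $\mu/T$ nodes present in every network in the second.

For associative models $\Lambda(\mu)\ge c\,d\lambda\log n$. So at fixed tolerance the minimum in \eqref{old} can be replaced by a product. The product is the exact order for identically distributed networks of bounded expected degree. Formula \eqref{ab} is the case $\mu=T(a-b)/2$.
\end{rem}

\begin{rem}
If $d=n^{o(1)}$, then $\Lambda(\mu)=n^{o(1)}$. By contrast, for one network with two equal communities and a strong enough signal, the semidefinite program of Gu\'edon and Vershynin \cite{GV} fails with probability at most $e^35^{-n}$.
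\end{rem}

Recurring edges can be neutralized by discarding their multiplicities.

\begin{cor}\label{union}
Assume a DSBM with (A1)--(A3) and $d=o(\sqrt n)$. Run Algorithm 1 with $\epsilon=0$ on the single network with adjacency matrix $\min(A_0,1)$, taken entrywise. Its failure probability is
\[
\exp\{-(1+o(1))\tfrac12\mu^2\log(n/d)\}.
\]
\end{cor}

\begin{proof}
This network is a DSBM with one layer and edge probabilities
\[
1-\prod_t(1-B^{(t)}_{ab})=\sum_tB^{(t)}_{ab}+O(d^2/n^2)\asymp d/n .
\]
Its population matrix differs from $P_0$ by $O(d^2/n)=o(1)$ in norm. It satisfies (A1)--(A3) with $2\kappa$ in place of $\kappa$, so Theorem \ref{main}(a) and (c) apply with $x=\infty$.
\end{proof}

In the setting of \eqref{ab} with $T=n^{o(1)}$, the union therefore fails with probability $n^{-(1+o(1))(a-b)^2T^2/8}$. Its exponent is quadratic in $T$, whereas that of the sum is linear.

\subsubsection{Proof of Theorems \ref{main} and \ref{space}}
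The proof uses the next theorem and three lemmas. In them $w,\Phi,\beta$ correspond to $y$ as in \eqref{rate}.

\begin{thm}\label{norm}
Consider a DDCBM satisfying (A1) and (A2), and let $y$ be admissible. Then
\[
\pr(\|A-P\|\ge y)=e^{-(1+o(1))\Lambda(y)} .
\]
Moreover, outside an event of probability at most $2e^{-2\Lambda(y)}$,
\begin{equation}\label{flat}
|N|=(1-o(1))n\qquad\text{and}\qquad\max_{\|\xi\|_\infty\le1}\|(A-P)\xi\|_2=o(y\sqrt n).
\end{equation}
\end{thm}

A \emph{pattern} is a deterministic symmetric matrix $M$ with zero diagonal and integer entries in $[0,w]$, supported on $Q\times Q$ for a set $Q\subset[n]$ with $|Q|=O(y/w)$. Thus $|Q|=o(n)$, the row sums of $M$ are $O(y)$, and $\wt(M)=O(\Phi)$.

\begin{lem}\label{plant}
In the setting of Theorem \ref{norm}, let $M$ be a pattern. With probability at least $\exp\{-\wt(M)\log\beta-o(\Lambda(y))\}$,
\[
Q\subset N,\qquad |N|=(1-o(1))n,\qquad \|A-P-M_N\|=o(y).
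\]
\end{lem}

\begin{lem}\label{pattern}
Let $y$ be admissible, with $y/T\to x\in[0,\infty]$. For every $\eta\in(0,1)$ there are $\delta>0$ and patterns $M$ such that, for large $n$, we have $\wt(M)\le(1+\eta)\Phi$ and
\begin{equation}\label{Mprop}
\sigma_2(M)\le(1+\eta)y,\qquad \|M\|\ge\max\{y,\sigma_2(M)\}+\delta y,\qquad \langle v,\un_{Q'}\rangle^2\ge\gamma .
\end{equation}
Here $v$ is the unit Perron vector of $M$, and $Q'$ is some subset of $Q$. One can take $\gamma=1-\eta$ if $x\le1$, if $x$ is an integer, or if $x=\infty$. Otherwise $\gamma>0$ depends only on $x$.
\end{lem}

\begin{lem}\label{kmeans}
Assume a DSBM with (A1), and suppose that $|N|=(1-o(1))n$.
\begin{itemize}
\item[(i)] If $\|\hat\Pi-\Pi\|=o(1)$ and $\epsilon$ is fixed, every permitted output of Algorithm 1 has error $o(1)$.
\item[(ii)] Let $Q'\subset Q\subset N$ with $|Q|=o(n)$, and let $v$ be a unit vector supported on $Q$. Suppose that
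\[
\hat\Pi v=v+o(1),\qquad \langle v,\un_{Q'}\rangle^2\ge\gamma,\qquad \|\hat\Pi\un_N\|_2^2\ge\omega-o(1).
\]
Fix $\varsigma>0$, and take a partition of $N$ into $K$ classes of size at least $\varsigma n$. Its $K$-means cost is at least $1-o(1)$. Moreover, there is a partition into $K$ classes, one of which is $Q'$, whose cost minus the original cost is at most
\begin{equation}\label{change}
1-\gamma-\frac{\omega}{K-1}+o(1).
\end{equation}
\end{itemize}
\end{lem}

Theorem \ref{norm} and Lemma \ref{plant} are proved in Section \ref{normproof}. Lemmas \ref{pattern} and \ref{kmeans} are proved in the Appendix.

\begin{proof}[Proof of Theorems \ref{main} and \ref{space}]
We have $P=\Psi(\sum_tB^{(t)})\Psi^\top$, where $\Psi$ has the orthogonal columns $(\psi_i1\{z_i=a\})_{i\in N}$. Also $\psi_i^2\ge1/\kappa$ by (A1). If $|N|=(1-o(1))n$, the column norms are of order $\sqrt n$, and they are within a factor $1+o(1)$ of their values for $N=[n]$. Hence $P$ has rank $K$, and
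\begin{equation}\label{Pfacts}
\sigma_k(P)=(1+o(1))\mu_k,\qquad \|u\|_\infty\le C\|u\|_2/\sqrt n\quad\text{whenever }\Pi u=u .
\end{equation}
Expanding in eigenvectors of $A$ shows that, for any vector $u$ and any $|\nu|>\sigma_{K+1}(A)$,
\begin{equation}\label{approx}
\|(I-\hat\Pi)u\|_2\le\frac{\|Au-\nu u\|_2}{|\nu|-\sigma_{K+1}(A)} .
\end{equation}

\emph{Step 1: upper bounds.} Fix $\delta\in(0,1)$ and take $y=(1-\delta)\mu$. By Theorem \ref{norm}, both $\|A-P\|<y$ and \eqref{flat} hold outside an event of probability $e^{-(1-o(1))\Lambda(y)}$. Since $P$ has rank $K$, we then have $\sigma_{K+1}(A)\le\|A-P\|<(1-\delta)\mu$.

Let $u$ be a unit eigenvector of $P$ with eigenvalue $\nu\neq0$. By \eqref{flat} and \eqref{Pfacts}, $\|Au-\nu u\|_2=o(\mu)$ and $|\nu|\ge(1-o(1))\mu$. So \eqref{approx} gives $\hat\Pi u=u+o(1)$. The two projections have the same rank, and therefore $\|\hat\Pi-\Pi\|=o(1)$. Letting $\delta\downarrow0$ and using \eqref{cont} proves the upper bound in Theorem \ref{space}. Together with Lemma \ref{kmeans}(i), it also proves (a).

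\emph{Step 2: a spurious eigenvector.} For Theorem \ref{space} we may pass to a subsequence on which $\mu/T\to x$. Take $y=\mu$ and $0<\eta\le1/(2K\kappa^2)$, and let $M$ be given by Lemma \ref{pattern}. We work on the event of Lemma \ref{plant}, which has probability at least $e^{-(1+\eta+o(1))\Lambda(\mu)}$, and we write $M$ for $M_N$.

Since $|Q|=o(n)$, \eqref{Pfacts} gives $\Pi v=o(1)$ and $\|M\Pi\|=o(\mu)$. Hence
\[
A=P+(I-\Pi)M(I-\Pi)+o(\mu).
\]
The first two terms act on orthogonal subspaces. Therefore
\begin{equation}\label{sig}
\sigma_{K+1}(A)\le\max\{\mu,\sigma_2(M)\}+o(\mu)\le\|M\|-\delta\mu+o(\mu).
\end{equation}
The vector $v'=(I-\Pi)v=v+o(1)$ satisfies $Pv'=0$, so $Av'=\|M\|v'+o(\mu)$. By \eqref{approx}, $\hat\Pi v=v+o(1)$. Thus $\|\hat\Pi-\Pi\|\ge1-o(1)$, and letting $\eta\downarrow0$ completes the proof of Theorem \ref{space}.

\emph{Step 3: the Perron vector of $P$ survives.} Let $u_1$ be the unit Perron vector of $P$. The entries of $P$ are within a factor $\kappa$ of each other. So are those of $u_1$, and hence $\langle u_1,\un_N\rangle\ge1/\kappa$.

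We use Hopf's inequality \cite{Ho}: if a matrix has entries in $[m,\kappa m]$ with $m>0$, then every eigenvalue other than the Perron root has modulus at most $(\kappa-1)/(\kappa+1)$ times that root. With \eqref{Mprop} and \eqref{sig} it gives
\[
\sigma_{K+1}(A)\le(1+\eta+o(1))\mu\le(1-1/\kappa+o(1))\|P\| .
\]
Since $Au_1=\|P\|u_1+o(\mu)$, \eqref{approx} gives $\hat\Pi u_1=u_1+o(1)$. So Lemma \ref{kmeans}(ii) applies with $\omega=\kappa^{-2}$.

If the row sums of $P_0$ are asymptotically equal, so are those of $P$, and then $P\un_N=\|P\|\un_N+o(\|P\|)$. The gap in Hopf's inequality forces $\langle u_1,\un_N\rangle\to1$. In this case we may take $\omega=1$.

\emph{Step 4: the clustering.} Choose $\varsigma>0$ with $\tau+2\varsigma<\liminf n_{\min}/n$. A partition of $N$ with a class of size less than $\varsigma n$ gives a failing output, because the community matched to that class has at least $n_{\min}-\varsigma n-o(n)$ misclassified nodes.

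For (b), take an optimal partition. If it has such a class, we are done. Otherwise its cost is at least $1-o(1)$, and the second partition in Lemma \ref{kmeans}(ii) costs at most twice as much. That partition is permitted and fails.

For (c), suppose first that $\gamma=1-\eta$ and $\omega=\kappa^{-2}$. Then \eqref{change} is eventually at most $-1/(2K\kappa^2)$. If instead $K=2$ and $\omega=1$, it equals $-\gamma+o(1)$. In both situations it is eventually at most $-c_1$, with $c_1>0$ independent of $\eta$. The minimal cost is at most $K$. So for $\epsilon\le c_1/(2K)$, no partition with all classes of size at least $\varsigma n$ is permitted. Letting $\eta\downarrow0$ proves (b), and the cases of (c) with $c^*=1$.

In the remaining cases $1<x<\infty$ and $x$ is not an integer. Let $M$ be $T$ times the adjacency matrix of a clique on $\lceil x\rceil+1$ nodes. This pattern satisfies \eqref{Mprop} with $\gamma=1$, and $\wt(M)=Tg(\lceil x\rceil)$. Steps 2--4 apply to it and give $c^*=g(\lceil x\rceil)/g(x)$. With $k=\lfloor x\rfloor$, this is at most $g(k+1)/g(k)=(k+2)/k\le3$.
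\end{proof}

\subsubsection{Large deviation estimates}
In this subsection and the next, (A1) and (A2) hold, $y$ is admissible, $\Lambda=\Lambda(y)$, and $n$ is large. Put
\[
H=A_0-\E A_0,\qquad L=8d^{5/4},\qquad N^*=\Big\{i:\sum_j|H_{ij}|\le L\Big\}.
\]
We split a test vector into a localized part and a flat part, as is done for Wigner matrices in \cite{AGH}. Lemma \ref{fixed} handles the localized part and produces the function $g$. Lemmas \ref{disc} and \ref{dyadic} handle the flat part. They adapt the discrepancy and dyadic arguments of \cite{FO,BL}, with an extra additive term that makes them valid at confidence $1-e^{-2\Lambda}$.

\begin{lem}\label{fixed}
Uniformly over deterministic unit vectors $u$, \ $\pr(|u^\top Hu|\ge y)\le e^{-(1-o(1))\Lambda}$.
\end{lem}

\begin{proof}
Let $S=\pm u^\top Hu$, and assume that $\pr(S\ge y)>0$. There is then $\chi>0$ such that $S$ has mean $y-1$ under the tilted law $\mathbb Q\propto e^{\chi S}\pr$. Markov's inequality gives
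\[
\pr(S\ge y)\le e^{-\chi(y-1)}\E e^{\chi S}=e^{-\mathrm{KL}(\mathbb Q\|\pr)} .
\]
We must show that $\mathrm{KL}(\mathbb Q\|\pr)\ge(1-o(1))\Lambda$, so we may assume that it is at most $\Lambda$.

Since $S$ is linear in the edges, they remain independent under $\mathbb Q$. Let $p_{ij}\le\alpha$ and $q_{ij}$ be the edge probabilities under $\pr$ and $\mathbb Q$, averaged over $t$. The matrix $Y=\E_{\mathbb Q}H$ has entries $T(q_{ij}-p_{ij})\le T$, and $\|Y\|\ge y-1$. By joint convexity of the Bernoulli relative entropy $\kl$,
\[
\mathrm{KL}(\mathbb Q\|\pr)\ge\sum_{i<j}T\kl(q_{ij}\|p_{ij}).
\]
Let $w_0=w/\log^2n$, so that $w_0/(T\alpha)=\beta/\log^2n\to\infty$. Write $Y=Y'+Y''$, where $Y'$ keeps the entries larger than $w_0$. For those entries use $\kl(q\|p)\ge q\log(q/(ep))$. For the others use $\kl(q\|p)\ge(q-p)^2/(2\max(p,q))$ and $T\max(p_{ij},q_{ij})\le2w_0$. This gives
\begin{equation}\label{KL}
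\mathrm{KL}(\mathbb Q\|\pr)\ge\wt(Y')\log\frac{\beta}{e\log^2n}+\frac{\|Y''\|_F^2}{8w_0}.
\end{equation}
By \eqref{orders}, $\|Y''\|_F^2\le8w_0\Lambda=O(y^2/\log n)$, and so $\|Y'\|\ge(1-o(1))y$. Since $Y'/T$ is a weighted graph, Lemma \ref{glem}(iii) gives $\wt(Y')\ge(1-o(1))\Phi$. The first term of \eqref{KL} is therefore at least $(1-o(1))\Lambda$.
\end{proof}

\begin{lem}\label{disc}
Let $\theta=100\sqrt L+yn^{-1/8}$. There is an event $\mathcal E$ of probability at least $1-e^{-2\Lambda}$ on which
\[
|\xi^\top H\zeta|\le\theta\sqrt{|I||J|}+100\,\Phi
\]
for all $I,J\subset N^*$ and all $\xi,\zeta\in[-1,1]^n$ supported on $I$ and $J$ respectively.
\end{lem}

\begin{proof}
We may assume that $1\le|I|\le|J|=k$, and that $\xi,\zeta$ take the values $\pm1$ on $I,J$. Put $a=\theta\sqrt{|I|k}$ and $b=a+100\Phi$. If $a\ge L|I|$, the claim follows from $I\subset N^*$. So it suffices to take a union bound over all $I,J\subset[n]$ with $a<L|I|$. For these, $a^2=\theta^2|I|k>\theta^2ak/L$, and hence $a>10^4k$.

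The variable $\xi^\top H\zeta$ is a sum of independent centered terms bounded by $2$. Its variance is at most $V=2|I|kd/n$. With $R=n\theta^2/d$ we have $2b/V=bR/a^2\ge R/b$. Bennett's inequality gives
\[
\pr(\xi^\top H\zeta\ge b)\le\exp\{-\tfrac b4\log(1+2b/V)\}\le e^{-F(b)/4},\qquad F(b)=b\log(1+R/b).
\]
The function $F$ is increasing. Since $b\ge10^4k$ and $R\ge10^4n$,
\[
F(b)\ge10^4k\log(1+n/k).
\]
By \eqref{orders}, $R/\Phi\ge n^{3/4}y^2/(d\Phi)\ge c\beta n^{-1/4}\ge c'n^{1/4}$. Hence also
\[
F(b)\ge F(100\Phi)\ge(25-o(1))\Phi\log n\ge20\Lambda .
\]
Averaging the two estimates bounds the probability by $\exp\{-1250k\log(1+n/k)-2\Lambda\}$. For a given $k$ there are at most $(2en/k)^{2k}\le\exp\{6k\log(1+n/k)\}$ choices of $(I,J,\xi,\zeta)$. Summing over $k$ completes the proof.
\end{proof}

\begin{lem}\label{dyadic}
On $\mathcal E$, for all $\rho\ge n^{-1/2}$ and all $u\in\R^{N^*}$ with $\|u\|_2\le1$ and $\|u\|_\infty\le\rho$,
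\[
\|H_{N^*}u\|_2\le o(y)+C\rho\min\{\Phi,\sqrt{L\Phi}\}.
\]
The term $o(y)$ does not depend on $u$ or $\rho$.
\end{lem}

\begin{proof}
Let $v\in\R^{N^*}$ be a unit vector, and put $m=\lceil\log_2\sqrt n\rceil$. Partition $N^*$ into
\[
I_a=\{i:2^{-a-1}<|u_i|\le2^{-a}\}\quad(0\le a<m),\qquad I_m=\{i:|u_i|\le2^{-m}\},
\]
and define $J_0,\dots,J_m$ in the same way from $v$. With $p_a=2^{-a}\sqrt{|I_a|}$ and $q_b=2^{-b}\sqrt{|J_b|}$,
\[
\sum_ap_a^2\le5,\qquad\sum_bq_b^2\le5,\qquad\sum_{a:I_a\ne\emptyset}2^{-a}\le4\rho .
\]
Let $S_{ab}$ be the contribution of $I_a\times J_b$ to $u^\top H_{N^*}v$. The definition of $N^*$ and Lemma \ref{disc} give
\[
|S_{ab}|\le\min\big\{Lp_a^22^{a-b},\ \ Lq_b^22^{b-a},\ \ \theta p_aq_b+100\Phi2^{-a-b}\big\}.
\]
By the first two bounds, the blocks with $|a-b|>\log_2L$ contribute at most $20$ in total. Fix $\chi>0$. By the second bound, the blocks with $2^{-b}>\chi$ contribute at most $20L\rho/\chi$, and there are no such blocks if $\chi=1$. By the third bound and the Cauchy--Schwarz inequality, the remaining blocks contribute at most
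\[
5\theta\min\{2\log_2L+1,\ m+1\}+800\,\Phi\rho\chi .
\]
The first term is $O(d^{5/8}\log d+yn^{-1/8}\log n)=o(y)$. Take $\chi=1$ or $\chi=\sqrt{L/\Phi}$.
\end{proof}

\subsubsection{Proof of Theorem \ref{norm} and Lemma \ref{plant}}\label{normproof}

\begin{proof}[Proof of the upper bound in Theorem \ref{norm}, and of \eqref{flat}]
Put $s=\min\{n,\lceil\Phi/\log d\rceil\}$. Write a unit vector $u\in\R^{N^*}$ as $u'+u''$, where $u'$ keeps the $s$ coordinates of largest modulus. If $s=n$, then $u''=0$. Otherwise $\|u''\|_\infty\le s^{-1/2}$, and on $\mathcal E$ Lemma \ref{dyadic} gives
\[
\|H_{N^*}u''\|_2\le o(y)+C\sqrt{L\log d}=o(y).
\]
Since $u^\top Hu=u'^\top Hu'+(u+u')^\top Hu''$, on $\mathcal E$ we obtain
\[
\|H_{N^*}\|\le\max_{|S|=s}\|H_S\|+o(y).
\]
For each $S$ take a $(1/n)$-net of the unit sphere of $\R^S$ with at most $(3n)^s$ points. The maximum of $|u^\top Hu|$ over this net is at least $(1-2/n)\|H_S\|$. The nets together have at most $(3n^2)^s$ points, which is $e^{o(\Lambda)}$ because $s=o(\Phi)$. Lemma \ref{fixed} at level $(1-o(1))y$ and \eqref{cont} now give
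\begin{equation}\label{star}
\pr(\|H_{N^*}\|\ge y)\le e^{-(1-o(1))\Lambda}.
\end{equation}

Let $\mathcal D=\{d/(2\kappa)\le\bar D\le2d\}$. The number of edges $n\bar D/2$ has mean between $(n-1)d/(2\kappa)$ and $nd/2$. Since $\Lambda=o(nd)$, Chernoff's bound gives $\pr(\mathcal D^c)\le2e^{-cnd}\le e^{-2\Lambda}$.

On $\mathcal D$ the cutoff $e\bar D^{5/4}$ is at most $7d^{5/4}$, so $N\subset N^*$. At most $n/(e\bar D^{1/4})=o(n)$ rows exceed the cutoff. Also $A-P$ differs from $H_N$ by a diagonal matrix of norm at most $d/n=o(y)$. So \eqref{star} and \eqref{cont} prove the upper bound. On $\mathcal D\cap\mathcal E$, Lemma \ref{dyadic} with $\rho=n^{-1/2}$ proves \eqref{flat}, because $\Phi=o(y\sqrt n)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{plant}]
For $i\ne j$ and an integer $0\le m\le w$,
\[
\pr((A_0)_{ij}=m)\ge\binom Tm(\alpha/\kappa)^m(1-\alpha)^T\ge(\kappa\beta)^{-m}e^{-2T\alpha}.
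\]
We have $|Q|^2T\alpha=O(\Phi/\beta)$ and $\wt(M)\log\kappa=O(\Phi)$. So the event $(A_0)_Q=M_Q$ has probability at least $\exp\{-\wt(M)\log\beta-o(\Lambda)\}$.

Conditionally on this event, $A_0$ has the law of $A_0'-X+M$. Here $A_0'$ is an unconditioned copy of $A_0$, and $X$ is its $Q\times Q$ block padded with zeros. We mark quantities computed from $A_0'$ with a prime. With probability $1-o(1)$, the following three statements hold.
\begin{itemize}
\item The event $\mathcal D'$ occurs.
\item The rows of $A_0'$ indexed by $Q$ have sums at most $2d$. This fails with probability at most $|Q|e^{-d/3}$, and $|Q|=O(d)$.
\item $\|H'_{N^{*\prime}}\|=o(y)$. This follows from \eqref{star} applied to $\eta y$ for every fixed $\eta>0$.
\end{itemize}
Passing from $A_0'$ to $A_0$ changes the average row sum by $O(|Q|d/n)=o(d)$. So the cutoff for $A_0$ lies between $cd^{5/4}$ and $7d^{5/4}$, and $|N|=(1-o(1))n$. The rows of $A_0$ indexed by $Q$ have sums $O(d)$, and the other rows are unchanged. Hence $Q\subset N\subset N^{*\prime}$. Finally $\|X\|\le\|H'_Q\|+|Q|T\alpha=o(y)$, and therefore
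\[
\|A-P-M_N\|\le\|H'_N\|+d/n+\|X\|=o(y).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{norm}]
Pass to a subsequence on which $y/T$ converges in $[0,\infty]$. Lemmas \ref{plant} and \ref{pattern} give $\|A-P\|\ge(1+\delta-o(1))y$ with probability at least $e^{-(1+\eta+o(1))\Lambda}$. Let $\eta\downarrow0$.
\end{proof}

\subsection{Failure Probability of Spherical Spectral Clustering under DDCBM}
In the proof of Theorem \ref{main}, $K$-means gains by giving a whole class to a few very long rows of $\hat U$. Normalizing the rows removes this gain. As a result, Algorithm 2 can survive the loss of the weakest signal eigenvectors. Let $u_1,\dots,u_K$ now denote orthonormal eigenvectors of $P_0$, with eigenvalues $\nu_k$ satisfying $|\nu_k|=\mu_k$, and with $u_1>0$.

\begin{thm}\label{sph}
Consider a DDCBM satisfying (A1), (A2) and $\mu\ge c_0d$, where $c_0>0$ is fixed. Suppose that, for some fixed $r\le K$,
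\begin{equation}\label{sep}
\max_{k\le r}\Big|\frac{u_k(i)}{u_1(i)}-\frac{u_k(j)}{u_1(j)}\Big|\ge c_0\qquad\text{whenever }z_i\ne z_j .
\end{equation}
Then, for every fixed $\epsilon\ge0$, the probability that some permitted output of Algorithm 2 fails is at most $e^{-(1-o(1))\Lambda(\mu_r)}$.
\end{thm}

\begin{rem}\label{ex}
Take a DSBM with three equal communities, $T\to\infty$, and
\[
nB^{(t)}=2\cdot\one\one^\top+pp^\top+\eta\,qq^\top,\qquad p=(1,0,-1)^\top,\quad q=(1,-2,1)^\top,
\]
where $\eta\in(0,1/3)$ is fixed. Then $(\mu_1,\mu_2,\mu_3)=(2T,2T/3,2\eta T)$, and \eqref{sep} holds with $r=2$. Algorithm 1 with exact $K$-means fails with probability $n^{-(2\eta+o(1))T}$. Algorithm 2 fails with probability at most $n^{-(2/3-o(1))T}$. The ratio of the exponents is unbounded as $\eta\downarrow0$.
\end{rem}

\subsubsection{Proof of Theorem \ref{sph}}
\begin{proof}
Fix $\delta\in(0,1)$ and let $y=(1-\delta)\mu_r$, which is of order $d$. By Theorem \ref{norm} and \eqref{cont}, it suffices to show that every permitted output has error $o(1)$ when $\|A-P\|<y$ and \eqref{flat} holds.

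By \eqref{flat} and \eqref{Pfacts}, $\|(A-P)\Pi\|=o(d)$, and so $\sigma_K(A)\ge cd$. By duality, \eqref{flat} also gives $\|(A-P)u\|_1=o(d\sqrt n)$ for all unit vectors $u$. Write $A\hat U=\hat U\hat D$ with $\hat D$ diagonal, and put $V=P\hat U\hat D^{-1}$. Then $\hat U-V=(A-P)\hat U\hat D^{-1}$, so the rows satisfy
\begin{equation}\label{rows}
\sum_{i\in N}\|\hat U_i-V_i\|_2=o(\sqrt n).
\end{equation}
The block form of $P$ shows that $V_i=\psi_ib_{z_i}/\sqrt n$ for vectors $b_1,\dots,b_K\in\R^K$ with $\|b_a\|_2\le C$.

For $k\le r$, restrict $u_k$ to $N$. Its entries are $O(n^{-1/2})$ and only $o(n)$ of them are removed, so $Au_k=\nu_ku_k+o(d)$. Also $\sigma_{K+1}(A)<(1-\delta)\mu_r$. Thus \eqref{approx} gives $u_k=\hat Ut_k+o(1)$ for some $t_k\in\R^K$ with $\|t_k\|_2\le1$. By \eqref{rows}, $\|u_k-Vt_k\|_1=o(\sqrt n)$. On each community this difference is a multiple of $\psi$, so all its entries are $o(n^{-1/2})$. Since $u_1(i)\ge1/(\kappa\sqrt n)$, it follows that
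\[
\langle b_a,t_1\rangle\ge c,\qquad \frac{\langle b_{z_i},t_k\rangle}{\langle b_{z_i},t_1\rangle}=\frac{u_k(i)}{u_1(i)}+o(1).
\]
These ratios depend only on the directions $\bar b_a=b_a/\|b_a\|_2$, and they are Lipschitz in them because the denominators are bounded below. So \eqref{sep} implies that $\bar b_1,\dots,\bar b_K$ are at mutual distance at least some constant $c_1>0$.

We have $\|V_i\|_2\ge c/\sqrt n$, so by \eqref{rows} only $o(n)$ rows of $\hat U$ vanish. Summing over the other rows,
\[
\sum_i\Big\|\frac{\hat U_i}{\|\hat U_i\|_2}-\bar b_{z_i}\Big\|_2\le\sum_i\frac{2\|\hat U_i-V_i\|_2}{\|V_i\|_2}=o(n).
\]
Every permitted output therefore has $K$-median cost $o(n)$. By the triangle inequality, all but $o(n)$ nodes $i$ are assigned a center within $c_1/3$ of $\bar b_{z_i}$. These $K$ balls are disjoint and each contains a center, so each contains exactly one. Hence the error is $o(1)$.
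\end{proof}

\section{Conclusion and Future Works}\label{sec4}
Under (A1)--(A3), the probability that the truncated sum has the wrong leading eigenspace is set by an extremal problem. One asks for the fewest edges, each used at most $T$ times, that produce an eigenvalue $\mu$. The same problem gives the best guarantee for Algorithm 1 with constant-factor $K$-means. Spreading a given expected sum over more networks makes the obstruction cheaper, until a single recurring edge is enough.

\subsection{Future Works}
Three questions remain open. For exact $K$-means in a general model with non-integer $x>1$, Theorem \ref{main} locates the exponent only within the factor $g(\lceil x\rceil)/g(x)$. For Algorithm 2 we have proved no lower bound on the failure probability. Finally, our proof of \eqref{flat} does not cover networks whose individual degrees are of order $\sqrt n$ or larger.

\appendix
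\section{Appendix}

\subsection{Proof of Lemma \ref{glem}}
Let $h(m)=\sup\{\|W\|:\wt(W)\le m\}$, the supremum being over weighted graphs. For matrices of a fixed size, the norm is a convex function on a polytope. It is maximized at a vertex, where all weights but at most one are $0$ or $1$. Up to isolated nodes there are finitely many such graphs, so the supremum is attained.

The bound $\|W\|\le\wt(W)$ shows that $h$ is $1$-Lipschitz and that $h(m)=m$ for $m\le1$. By the Perron--Frobenius theorem, attaching a pendant edge of positive weight to a component of largest norm strictly increases the norm. So $h$ is strictly increasing. Cliques show that it is unbounded, and hence $g=h^{-1}$. A minimizer has only one nontrivial component, since the others could be deleted. This proves (i).

For (ii) we use Stanley's bound \cite{St}, which extends to weights as follows. If $r_i$ are the row sums of $W$, then the $i$th row sum of $W^2+W$ is $\sum_{j\ne i}W_{ij}r_j+r_i\le2\wt(W)$. Hence $\|W\|^2+\|W\|\le2\wt(W)$. The clique on $\lceil x\rceil+1$ nodes gives the upper bound.

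The function $s\mapsto\log g(e^s)$ is continuous, equals $s$ for $s\le0$, and equals $2s-\log2+o(1)$ as $s\to\infty$. It is therefore uniformly continuous, which is (iii).

By the equality case in \cite{St}, the clique on $k+1$ nodes is, up to isolated nodes, the only unweighted graph with at most $\binom{k+1}2$ edges and norm at least $k$. There are finitely many competitors. So for small $f>0$ the maximizer for $m=\binom{k+1}2+f$ is this clique with a pendant edge of weight $f$. Eliminating the clique from the eigenvalue equation gives
\[
x=\frac{f^2}{x+1}\Big(1+\frac1{x-k}\Big),
\]
which is (iv). \qed

\subsection{Proof of Lemma \ref{pattern}}
If $x=\infty$, let $M$ be $T$ times the adjacency matrix of a clique on $\lceil(1+\eta/4)y/T\rceil+1$ nodes. Then $\|M\|\ge(1+\eta/4)y$, $\sigma_2(M)=T=o(y)$, $\wt(M)\sim(1+\eta/4)^2\Phi$, and $v=\un_Q$.

If $x<\infty$, then $w\to\infty$. Let $W$ be a connected minimizer for $g(\max(x,1))$. We take a single edge if $x\le1$, and a clique if $x$ is a positive integer. In all cases $w\|W\|\sim y$ and $w\wt(W)\sim\Phi$.

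Form $W_\rho$ by joining one new node to every node of $W$ with a small weight $\rho>0$. This graph is connected and contains a triangle. By the Perron--Frobenius theorem, $\|W_\rho\|$ strictly exceeds both $\|W\|$ and $\sigma_2(W_\rho)$. As $\rho\downarrow0$, its norm, weight and Perron vector converge to those of $W$.

Fix $\rho$ small in terms of $\eta$, and let $M=\lfloor wW_\rho\rfloor$ entrywise. Then $M/w\to W_\rho$, which gives the weight bound and the first two properties in \eqref{Mprop}. If $W$ is an edge or a clique, let $Q'$ be its node set; this gives $\gamma=1-\eta$. Otherwise let $Q'$ consist of a node where $v$ is largest. This gives $\gamma=1/|Q|$, which depends only on $x$. \qed

\subsection{Proof of Lemma \ref{kmeans}}
For a partition of $N$ into classes $S_1,\dots,S_K$ of sizes $m_1,\dots,m_K$, let $\Gamma$ be the orthogonal projection onto the vectors that are constant on classes. The $K$-means cost of the partition is
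\[
\|(I-\Gamma)\hat\Pi\|_F^2=K-\tr(\Gamma\hat\Pi).
\]

(i) This part is standard; compare \cite{LR}. The true partition has $\Gamma=\Pi$ and cost $o(1)$. So every permitted partition satisfies $\|(I-\Gamma)\Pi\|_F=o(1)$. Let $n_{ab}$ be the number of nodes of community $a$ in class $b$. Summing over nonempty classes,
\[
\|(I-\Gamma)\Pi\|_F^2\ge\frac1n\sum_{a,b}n_{ab}\Big(1-\frac{n_{ab}}{m_b}\Big)\ge\frac1n\sum_b\big(m_b-\max_an_{ab}\big).
\]
Thus all but $o(n)$ nodes belong to the most frequent community of their class. Each community must be the most frequent one in some class. This matches the $K$ classes bijectively with the $K$ communities, and the error is $o(1)$.

(ii) Since $|Q|=o(n)$ and all classes have at least $\varsigma n$ nodes, $\Gamma v=o(1)$. The cost is therefore at least $\|(I-\Gamma)\hat\Pi v\|_2^2=1-o(1)$. It follows that $\Gamma_0=\Gamma-\un_N\un_N^\top$ satisfies
\[
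\tr(\Gamma_0\hat\Pi)\le K-1-\omega+o(1).
\]
The pairwise formula for a variance gives
\[
\Gamma_0=\sum_{a<b}\frac{m_a+m_b}{|N|}f_{ab}f_{ab}^\top,\qquad
f_{ab}=\sqrt{\frac{m_am_b}{m_a+m_b}}\Big(\frac{\one_{S_a}}{m_a}-\frac{\one_{S_b}}{m_b}\Big).
\]
The coefficients sum to $K-1$. So some pair satisfies $\|\hat\Pi f_{ab}\|_2^2\le1-\omega/(K-1)+o(1)$.

Merge $S_a$ and $S_b$, and then make $Q'$ a class of its own. Since $|Q'|=o(n)$, the projection of the new partition is
\[
\Gamma-f_{ab}f_{ab}^\top+\un_{Q'}\un_{Q'}^\top+o(1).
\]
The cost changes by $\|\hat\Pi f_{ab}\|_2^2-\|\hat\Pi\un_{Q'}\|_2^2+o(1)$. Finally $\|\hat\Pi\un_{Q'}\|_2^2\ge\langle\hat\Pi v,\un_{Q'}\rangle^2\ge\gamma-o(1)$, which proves \eqref{change}. \qed

\end{document}
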